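# Private Federated Convex Optimization with Partial Participation: A Short Proof via Noise Whitening

Claude

*Autonomous unpublished manuscript*

## Abstract

Reshef and Levy (2025) state an excess-loss bound for private federated learning with partial participation and an untrusted server. We give a short proof of this bound, with the same constants and for all parameters, after a small correction to the server's update. The correction turns the accumulated privacy noise into a martingale difference sequence. Some correction is necessary: we show that the theorem as literally stated is false, even with a larger constant. For the uncorrected algorithm, we prove the stated bound whenever $T\le 10M/m$ or $T\ge16(M/m)^2$, where $m$ of the $M$ machines take part in each of $T$ rounds.

## 1 Introduction

In Federated Learning (FL), machines train a common model by exchanging messages with a server. If the server is untrusted, the messages themselves must satisfy Differential Privacy (DP). Often only $m$ of the $M$ machines are available in a round.

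For this setting, Reshef and Levy (2025), henceforth RL, let each participant add new noise to its message and subtract the noise it added last time. Their main result, Theorem 5.2, asserts an excess loss of $\tilde O\big(1/\sqrt n+\sqrt{Md}/(\rho n)\big)$ from $n=mT$ samples and $2n$ gradient evaluations. Their proof passes through nested geometric sums and a self-bounding recursion. It also treats two dependent random variables as independent (Section 4.1).

*Does this guarantee have a short and correct proof?* We establish three results.

- **The full bound (Theorem 5.2).** RL's guarantee holds for all parameters if, when $T>10M/m$, the server adds a multiple of the latest aggregate to its search direction. The machines, noise levels and assumptions are unchanged. The learning rate receives one extra cap, which is inactive when $\rho^2\le40d$.
- **The original algorithm (Theorem 5.3).** RL's theorem holds verbatim when $T\le10M/m$ or $T\ge16(M/m)^2$.
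- **A counterexample (Theorem 5.4).** Between these ranges it can fail by an arbitrarily large factor, so the literal statement has no proof.

The proof of the full bound consists of three elementary lemmas and one projection inequality. It does not use the appendices.

**Related Work.** The protocol, its privacy argument and Lemma 4.2 come from RL and its full-participation predecessor (Reshef & Levy, 2024). We reprove what we need. Those papers build on $\mu^2$-SGD (Levy, 2023), which combines anytime averaging (Cutkosky, 2019) with recursive momentum (Cutkosky & Orabona, 2019). Zhang et al. (2022) used this combination for centralized DP.

Lemma 3.1(a) is the Frank–Wolfe recursion (see Jaggi, 2013). Our correction is the classical whitening of an autoregressive process (Cochrane & Orcutt, 1949). On the true gradients it acts like Hessian-driven damping (Attouch et al., 2022). The counterexample was motivated by the instability of accelerated methods (Attia & Koren, 2021). It uses a continuous-time limit in the spirit of Su et al. (2016), and the convex interpolation of Taylor et al. (2017).

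## 2 Preliminaries

**Notation.** We write $\alpha_{1:t}=t(t+1)/2$, and $\Pi_{\mathcal K}$ for Euclidean projection. The symbol $\mathbb E_t$ denotes expectation given the first $t$ rounds. Sums written $\sum_t$ run over $1\le t<T$.

### 2.1 Federated Learning

Let $\mathcal K\subset\mathbb R^d$ be compact and convex, with diameter $D$. Machine $i$ has a convex objective $f_i(x)=\mathbb E_{z\sim\mathcal D_i}f_i(x;z)$. Let $x^*$ minimize $f=\frac1M\sum_if_i$ over $\mathcal K$, and put $G^*=\|\nabla f(x^*)\|$.

**Assumptions.** As in RL, each $\nabla f_i(\cdot;z)$ is $L$-Lipschitz and has norm at most $G$ on $\mathcal K$. The deviations $a_i(x;z)=\nabla f_i(x;z)-\nabla f_i(x)$ and $b_i(x)=\nabla f_i(x)-\nabla f(x)$ satisfy
$$\mathbb E\|a_i(x;z)\|^2\le\sigma^2,\qquad \mathbb E\|a_i(x;z)-a_i(y;z)\|^2\le\sigma_L^2\|x-y\|^2,$$
$$\tfrac1M\textstyle\sum_i\|b_i(x)\|^2\le\xi^2,\qquad \tfrac1M\sum_i\|b_i(x)-b_i(y)\|^2\le\xi_L^2\|x-y\|^2,$$
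where $\sigma,\xi\le G$ and $\sigma_L,\xi_L\le L$. Set $S=G+2LD$, $\tilde\sigma=\sigma+2\sigma_LD$ and $\tilde\xi=\xi+2\xi_LD$. For a privacy level $\rho>0$, define
$$p=\frac mM,\qquad \nu^2=\frac{\tilde\sigma^2+\tilde\xi^2}{m},\qquad V=\frac{4S^2Md(1+\log T)}{\rho^2m^2}.$$

Bounding $f(b)$ by smoothness and $f(c)$ by convexity gives
$$\langle\nabla f(a),b-c\rangle\ge f(b)-f(c)-\tfrac L2\|b-a\|^2\qquad(a,b,c\in\mathcal K).\tag{1}$$
Also, $\|\nabla f\|\le G^*+LD$ on $\mathcal K$.

### 2.2 Differential Privacy

A mechanism is $\frac{\rho^2}2$-zCDP if, for datasets differing in one sample, the order-$\alpha$ Rényi divergence between its outputs is at most $\alpha\rho^2/2$ for every $\alpha>1$. We use three facts from Bun and Steinke (2016):

- Adding $\mathcal N(0,vI)$ to a function of $\ell_2$-sensitivity $\Delta$ is $\frac{\Delta^2}{2v}$-zCDP.
- The zCDP parameters add under adaptive composition.
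- Post-processing preserves zCDP.

## 3 The $\mu^2$ Technique

The method maintains iterates $w_t\in\mathcal K$ and queries gradients at their weighted averages:
$$x_1=w_1,\qquad x_{t+1}=x_t+\delta_t,\qquad \delta_t=\tfrac2{t+2}(w_{t+1}-x_t).\tag{2}$$
Put $x_0=x_1$ and
$$g_t=\nabla f(x_t),\quad \bar s_t=tg_t-(t-1)g_{t-1},\quad \Delta_t=f(x_t)-f(x^*),\quad v_t=w_{t+1}-x^*.$$
Let $\Omega=\sum_t\|w_{t+1}-w_t\|^2$. The next lemma holds however the iterates are chosen.

**Lemma 3.1.** *For all $w_1,\dots,w_T\in\mathcal K$:*

*(a)* $\ \alpha_{1:T}\Delta_T\le T(G^*D+2LD^2)+\sum_t\langle tg_t,v_t\rangle$.

*(b)* $\ 0\le G^*D+4LD^2+L\Omega+\sum_t\langle\bar s_t,v_t\rangle$.

*Proof.* (a) Apply (1) with $a=x_t$, $b=x_{t+1}$ and $c=\frac{t}{t+2}x_t+\frac2{t+2}x^*$. Since $f(c)-f(x^*)\le\frac t{t+2}\Delta_t$, multiplying by $\alpha_{1:t+1}$ gives
$$\alpha_{1:t+1}\Delta_{t+1}-\alpha_{1:t}\Delta_t\le(t+1)\langle g_t,v_t\rangle+LD^2.$$
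Sum over $t$, and bound $\Delta_1$ and each extra $\langle g_t,v_t\rangle$ by $G^*D+LD^2$.

(b) We may assume $T\ge2$. Let $\Phi_t=t\langle g_t,x_{t+1}-x^*\rangle$. Splitting $v_t=(x_t-x^*)+(w_{t+1}-x_t)$ gives
$$\langle\bar s_t,v_t\rangle=(\Phi_t-\Phi_{t-1})-\tfrac{t-2}2\langle g_t,\delta_t\rangle+(t-1)\langle g_t-g_{t-1},w_{t+1}-x_t\rangle.$$

The first terms sum to $\Phi_{T-1}$, which is at least $(T-1)\Delta_T-LD^2$ by (1).

The second term is at least $-G^*D-LD^2$ for $t=1$. For $t\ge2$, it is at least $\frac{t-2}2\Delta_t-\frac{t-1}2\Delta_{t+1}$, by convexity and $\Delta_{t+1}\ge0$. These latter bounds sum to $-\frac{T-2}2\Delta_T$.

For the third term, let $t\ge2$ and $\beta=\frac2{t+1}$. Put $b=(1-\beta)x_{t-1}+\beta w_{t+1}$ and $c=(1-\beta)x_{t-1}+\beta x_t$. Add (1) for $(x_t,b,c)$ to (1) for $(x_{t-1},c,b)$, and divide by $\beta$:
$$\langle g_t-g_{t-1},w_{t+1}-x_t\rangle\ge-\tfrac L{t+1}\big(\|w_{t+1}-w_t\|^2+\|\delta_{t-1}\|^2\big).$$
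Since $\sum_t\|\delta_t\|^2\le2D^2$, the third terms sum to at least $-L\Omega-2LD^2$. Adding the three estimates proves (b). ∎

## 4 Our Approach

In round $t$, a uniformly random $m$-subset $\mathcal M_t$ of the machines participates, independently of the past. Let $N_{t,i}$ count the participations of machine $i$ in rounds $1,\dots,t$. In RL's protocol, each $i\in\mathcal M_t$ takes a fresh sample $z_{t,i}$, computes
$$s_{t,i}=t\nabla f_i(x_t;z_{t,i})-(t-1)\nabla f_i(x_{t-1};z_{t,i}),$$
and sends
$$\tilde s_{t,i}=s_{t,i}+Y_{t,i}-Y_{t-1,i},\qquad Y_{t,i}\sim\mathcal N\Big(0,\tfrac{4S^2(1+\log T)}{\rho^2}N_{t,i}\,I\Big)\text{ drawn afresh}.\tag{3}$$
Idle machines keep $Y_{t,i}=Y_{t-1,i}$, and $Y_{0,i}=0$.

Let $s_t$ and $\tilde s_t$ be the averages of $s_{t,i}$ and $\tilde s_{t,i}$ over $\mathcal M_t$. Put $e_t=s_t-\bar s_t$, $\varepsilon_t=\sum_{r\le t}e_r$ and $Y_t=\frac1m\sum_{i=1}^MY_{t,i}$. The server's running sum telescopes to
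$$\tilde q_t:=\textstyle\sum_{r\le t}\tilde s_r=tg_t+\varepsilon_t+Y_t.\tag{4}$$

### 4.1 The Challenge of Stale Noise

A noise vector stays in $Y_t$ for about $1/p$ rounds, so $Y_t$ is correlated with the iterates. When bounding term (C) in their Appendix E.2, RL use
$$\mathbb E\langle Y_{t,i},x^*-w_{t+1}\rangle=\textstyle\sum_{r\le t}p(1-p)^{t-r}\,\mathbb E\langle y_{r,i},x^*-w_{t+1}\rangle,$$
where $y_{r,i}$ is the noise assigned to machine $i$ in round $r$. This treats the time of the last participation as independent of $w_{t+1}$. However, $y_{r,i}$ affects $w_{t+1}$ only if $i\in\mathcal M_r$. Already for $t=1$ and $f\equiv0$, ignoring the projection, the two sides differ by a factor of $p$.

### 4.2 Noise Whitening

The correlation has a simple form, which allows the server to remove it.

**Lemma 4.1.** *We have $\mathbb E\|Y_t\|^2=Vpt$. Moreover, $u_t=Y_t-(1-p)Y_{t-1}$ satisfies $\mathbb E_{t-1}u_t=0$ and $\mathbb E\|u_t\|^2\le Vp(1+2pt)$.*

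*Proof.* Given the participation schedule, the $Y_{t,i}$ are centered and independent over $i$. The first claim then follows from $\sum_iN_{t,i}=mt$. Each stored vector survives a round with probability $1-p$, and is otherwise replaced by a fresh centered vector. Hence $\mathbb E_{t-1}u_t=0$. By orthogonality, $\mathbb E\|u_t\|^2=Vp\,[t-(1-p)^2(t-1)]\le Vp(1+2pt)$. ∎

For $\kappa=1/p-1$, the privacy noise in $\tilde q_t+\kappa\tilde s_t$ is exactly $u_t/p$. This direction also contains an extra signal $\kappa\bar s_t$, which Lemma 3.1(b) controls.

### 4.3 Gradient Error and Sensitivity

**Lemma 4.2.** *We always have $\|s_{t,i}\|\le S$. For independent samples $z_{t,i}\sim\mathcal D_i$, we also have $\mathbb E_{t-1}e_t=0$, $\mathbb E\|e_t\|^2\le\nu^2$ and $\mathbb E\|\varepsilon_t\|^2\le\nu^2t$.*

*Proof.* Write
$$s_{t,i}=\nabla f_i(x_t;z_{t,i})+(t-1)\big[\nabla f_i(x_t;z_{t,i})-\nabla f_i(x_{t-1};z_{t,i})\big].$$
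By (2), $(t-1)\|x_t-x_{t-1}\|\le2D$, so $\|s_{t,i}\|\le S$.

Condition on the past, and let $\bar s_t+h_i$ be the mean of $s_{t,i}$. Minkowski's inequality, applied to the same decomposition, shows that $s_{t,i}$ has variance at most $\tilde\sigma^2$ and that $\frac1M\sum_i\|h_i\|^2\le\tilde\xi^2$. Since $\sum_ih_i=0$, the error $e_t$ is centered and $\sum_{i\ne j}\langle h_i,h_j\rangle\le0$. All pairs of machines are equally likely to participate, so the cross terms in $\mathbb E_{t-1}\|e_t\|^2$ have a nonpositive total. Thus $\mathbb E_{t-1}\|e_t\|^2\le\nu^2$. The last claim follows from orthogonality of martingale differences. ∎

## 5 Whitened DP-$\mu^2$-FL with Partial Participation

**Algorithm 1** (parameter $\kappa\ge0$). Start from $w_1=x_1=x_0\in\mathcal K$ and $\tilde q_0=0$. With the convention $D/0=\infty$, set
$$\eta=\min\Big\{\frac{D}{T\sqrt{2V}},\ \frac1{8LT},\ \frac{D}{\kappa\nu\sqrt T}\Big\}.$$
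For $t=1,\dots,T$:

1. Every machine in $\mathcal M_t$ sends the message (3).
2. The server sets $\tilde q_t=\tilde q_{t-1}+\tilde s_t$.
3. It sets $w_{t+1}=\Pi_{\mathcal K}\big(w_t-\eta(\tilde q_t+\kappa\tilde s_t)\big)$ and computes $x_{t+1}$ by (2).

Output $x_T$.

With $\kappa=0$, this is exactly RL's algorithm, including their learning rate.

### 5.1 Privacy Guarantees

**Theorem 5.1.** *For every $\kappa$ and arbitrary datasets, the messages of each machine are $\frac{\rho^2}2$-zCDP with respect to its data.*

*Proof.* Fix machine $i$. Condition on the schedule and on the other machines' data and noise, whose law is the same for neighboring datasets of $i$. The messages of $i$ are in bijection with their running sums. By (3), the $k$-th running sum is the sum of its first $k$ vectors $s_{t,i}$, plus a fresh Gaussian of variance $4S^2(1+\log T)k/\rho^2$.

The earlier running sums determine all query points so far. Given these, replacing one sample changes at most one summand, and by at most $2S$. Adaptive composition therefore gives the parameter $\sum_{k\le T}\frac{\rho^2}{2(1+\log T)k}\le\frac{\rho^2}2$. ∎

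### 5.2 Convergence Guarantees

**Theorem 5.2.** *Let $\kappa=0$ if $T\le10M/m$, and $\kappa=M/m-1$ otherwise. For independent samples $z_{t,i}\sim\mathcal D_i$, Algorithm 1 satisfies*
$$\mathbb Ef(x_T)-f(x^*)\le4D\left(\frac{G^*+4LD}T+\frac{\sqrt{\tilde\sigma^2+\tilde\xi^2}}{\sqrt{mT}}+\frac{2S\sqrt{2Md(1+\log T)}}{\rho mT}\right).\tag{5}$$

*Proof.* The last two fractions in (5) equal $\nu/\sqrt T$ and $\sqrt{2V}/T$. By (4), the search direction is
$$\tilde q_t+\kappa\tilde s_t=tg_t+\kappa\bar s_t+\varepsilon_t+\zeta_t,\qquad \zeta_t=\kappa e_t+Y_t+\kappa(Y_t-Y_{t-1}).$$
Optimality of the projection gives
$$2\eta\langle\tilde q_t+\kappa\tilde s_t,v_t\rangle\le\|w_t-x^*\|^2-\|w_{t+1}-x^*\|^2-\|w_{t+1}-w_t\|^2,$$
and the right sides sum to at most $D^2-\Omega$.

Add Lemma 3.1(a) to $\kappa$ times Lemma 3.1(b), and insert this bound. Since $\kappa\le T/10$, our choice of $\eta$ gives
$$\kappa L\le\tfrac1{4\eta},\qquad \tfrac{D^2}{2\eta}\le4TLD^2+\tfrac12DT\sqrt{2V}+\tfrac1{20}D\nu T^{3/2}.$$
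Lemma 4.2 gives $\sum_t\mathbb E|\langle\varepsilon_t,v_t\rangle|\le\frac23D\nu T^{3/2}$. Rounding the constants up,
$$\alpha_{1:T}\,\mathbb E\Delta_T\le2TD(G^*+4LD)+D\nu T^{3/2}+\tfrac12DT\sqrt{2V}+\Gamma,$$
where $\Gamma=-\sum_t\mathbb E\langle\zeta_t,v_t\rangle-\mathbb E\Omega/(4\eta)$. As $\alpha_{1:T}\ge T^2/2$, it suffices to show
$$\Gamma\le\tfrac32DT\sqrt{2V}+D\nu T^{3/2}.\tag{6}$$

If $pT\le10$, then $\zeta_t=Y_t$, and Lemma 4.1 gives
$$\Gamma\le D\textstyle\sum_t\sqrt{Vpt}\le\frac23DT\sqrt{10V}\le\frac32DT\sqrt{2V}.$$

If $pT>10$, then $\zeta_t=\kappa e_t+u_t/p$ is centered given the past. We may therefore replace $v_t$ by $w_{t+1}-w_t$ in $\Gamma$. Young's inequality and Lemmas 4.1 and 4.2 yield
$$\Gamma\le\eta\textstyle\sum_t\mathbb E\|\zeta_t\|^2\le2\eta\big(\kappa^2\nu^2T+V(T/p+T^2)\big)\le\frac15D\nu T^{3/2}+\frac{11}{10}DT\sqrt{2V}.\qquad∎$$

Since $\nu^2\le2S^2/m$, the third cap on $\eta$ is inactive whenever $\rho^2\le4d(1+\log T)pT$. In particular, Theorem 5.2 uses RL's learning rate whenever $\rho^2\le40d$.

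### 5.3 Guarantees Without Whitening

The correction can also be dropped for long horizons (proof in Appendix A):

**Theorem 5.3.** *With $\kappa=0$, the bound (5) holds if $T\le10M/m$ or $T\ge16(M/m)^2$.*

It cannot be dropped in general (proof in Appendix B):

**Theorem 5.4.** *For every $A>0$, there is an instance satisfying our assumptions, with $\tilde\sigma=\tilde\xi=0$, on which Algorithm 1 with $\kappa=0$ has expected excess loss greater than $A$ times the right side of (5).*

## 6 Conclusion

Whitening the noise at the server reduces RL's guarantee to a Frank–Wolfe recursion, a telescoping inequality and a second-moment calculation. Without whitening, the guarantee holds for short and long horizons but fails in general. Our counterexample takes $mT/M$ to be roughly a large constant, and we have not located the exact boundary of the failure.

## A Proof of Theorem 5.3

Theorem 5.2 covers $pT\le10$. Let $T\ge16/p^2$ and $\kappa=0$. The reduction to (6) remains valid, with $\zeta_t=Y_t$. Fix $t<T$ and put $E=\eta\sqrt t(\sqrt{Vp}+\nu)$.

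**Stability.** Fix $j\ge1$. Define $w'_r,x'_r$ by running the last $\min\{j,t\}$ of the rounds $1,\dots,t$ with the exact direction $r\nabla f(x_r')$. Then $w'_{t+1}$ is determined by the first $(t-j)_+$ rounds.

Let $d_r=(\mathbb E\|w_r-w_r'\|^2)^{1/2}$ and $\omega=1/(2\sqrt T)\le p/8$. By (2), $r\|x_r-x'_r\|\le2\sum_{i\le r}\|w_i-w_i'\|$. Projection is nonexpansive and $2\eta L\le\omega^2$, so
$$d_{r+1}\le d_r+\omega^2\textstyle\sum_{i\le r}d_i+E\qquad(r\le t).$$
Hence $\phi_r=d_r+\omega\sum_{i<r}d_i$ satisfies $\phi_{r+1}\le(1+\omega+\omega^2)\phi_r+E\le(1+p/4)\phi_r+E$. It vanishes until the two runs separate. Conditional expectation is the best mean-square predictor, so
$$\mathbb E\|w_{t+1}-\mathbb E_{(t-j)_+}w_{t+1}\|^2\le d_{t+1}^2\le E^2j^2(1+p/4)^{2(j-1)}.\tag{7}$$

**Correlation.** Let $\theta=1-p$ and $W_r=\mathbb E_rw_{t+1}-\mathbb E_{r-1}w_{t+1}$. Write $\theta^{t-r}=\sum_{j>t-r}p\theta^{j-1}$. Orthogonality of the $W_r$, (7), and $\theta(1+p/4)^2\le1-p/2$ give
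$$\textstyle\sum_{r\le t}\theta^{t-r}\mathbb E\|W_r\|^2\le pE^2\sum_{j\ge1}j^2(1-p/2)^{j-1}\le16E^2/p^2.$$
Now $Y_t=\sum_{r\le t}\theta^{t-r}u_r$ and $\mathbb E\langle u_r,v_t\rangle=\mathbb E\langle u_r,W_r\rangle$. By Cauchy–Schwarz and Lemma 4.1,
$$|\mathbb E\langle Y_t,v_t\rangle|\le\sqrt{V(1+2pt)}\cdot4E/p.$$
Finally, $\sqrt{t(1+2pt)}\le\sqrt{2p}\,(t+\frac1{4p})$ and $pT\ge16$. Summing over $t$,
$$\Gamma\le2.1\,\eta T^2\sqrt{2V}\big(\sqrt V+\nu/\sqrt p\big)\le2.1\,DT\big(\sqrt V+\nu\sqrt T/4\big),$$
which implies (6). ∎

## B Proof of Theorem 5.4

When $T\to\infty$ with $pT\to N$, the algorithm becomes a second-order differential equation. We first build a time-dependent quadratic potential under which a particle absorbs a large amount of energy from correlated noise. We then remove the time dependence by adding coordinates that act as a clock. Finally, the constraint set converts the absorbed energy into excess loss.

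Notation in Sections B.1–B.4 is local. Let $N\ge4$ be a power of two. We use three time variables: $r\in[0,1]$, $s=r^2$ and $\tau=Ns$. The *window* is $s\in[\frac12,1]$.

The parameters are chosen in the order $b,h,\delta,N,T$, followed by the dimension and $M$. The letter $c$ denotes positive absolute constants. Constants $C$ may depend on $b$ and $h$, and constants $C_\delta$ also on $\delta$. None depends on $N$.

### B.1 The Limiting Noise

Let $\mathcal H=L^2(\mathbb R_+)\oplus L^2(\mathbb R_+)$. For $j=1,2$, let $\Xi_j(r)=\sqrt Ne^{-Nr}\mathbf 1_{[0,re^{2Nr}]}$, placed in the $j$-th summand. Put $\chi_j(\tau)=\Xi_j(r)/(2r\sqrt N)$. For $r\le r'$,
$$\langle\Xi_j(r),\Xi_j(r')\rangle=Nre^{-N(r'-r)},\qquad\langle\chi_j(\tau),\chi_j(\tau')\rangle=\frac{e^{-N(r'-r)}}{4r'}=\frac{e^{-(\tau'-\tau)/(r+r')}}{4r'}.\tag{8}$$
We need three consequences.

**(N1)** On the window, $\chi=(\chi_1,\chi_2)$ is bounded and uniformly continuous in $\tau$, uniformly in $N$.

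**(N2)** The kernel of $\chi_j$ integrates over $\tau'\in[\tau,N]$ to at most $\frac12$. Suppose a linear system has a real matrix propagator with $\|\Psi\|\le1$, starts at zero, and is driven by $\chi_1,\chi_2$ through unit vectors. Expanding Duhamel's formula bounds its squared norm at time $\tau$ by $2\int_0^\tau\|\Psi(\tau,\tau_0)\|\,d\tau_0$.

**(N3)** The logarithmic derivative of this kernel in $\tau'$ is $-\lambda(\tau')$, where $\lambda(\tau)=\frac1{2r}+\frac1{2\tau}$. Let $U$ be a $C^1$ curve in $\mathcal H^2$ whose components at each time lie in the closed span of the noise up to that time. Taking right derivatives gives
$$\langle\chi,U'\rangle=\tfrac d{d\tau}\langle\chi,U\rangle+\lambda\langle\chi,U\rangle.$$

### B.2 A Linear System That Absorbs Noise

The first lemma constructs what is known in physics as a small effective mass at a band edge of Hill's equation. Below, $\bar b$ and $\overline{b^2}$ are means over a period.

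**Lemma B.1.** *There are smooth $1$-periodic functions $k\ge0$, $b$ and $e$, with $k(0)=0$, such that $b(\theta)$ and $\theta b(\theta)+e(\theta)$ solve $u''=-ku$ with Wronskian $1$. The mean $\bar b$ can be made arbitrarily large while $\mu=\overline{b^2}/\bar b^2$ stays below an absolute constant.*

*Proof.* Take a smooth $1$-periodic $b_0$ that vanishes exactly on $\frac12\mathbb Z$ and is linear, with slope $\pm1$, near each zero. On $[0,\frac12]$ let it be a fixed positive concave bump. On $[\frac12,1]$ let it be convex, with values in $[-\iota,0]$. Then $k=-b_0''/b_0$ is smooth and nonnegative, and vanishes near the zeros.

Let $v$ solve $v''=-kv$ with $b_0v'-b_0'v=1$. The solution $v(\theta+1)-v(\theta)$ has zero Wronskian with $b_0$, so it equals $\beta b_0$ for some $\beta$. We have $(v/b_0)'=b_0^{-2}$. Near a zero $\theta_0$, $v$ is affine, so $v/b_0=\text{const}-1/(\theta-\theta_0)$. Integrating over a period gives
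$$\beta=\int_0^1\big(b_0^{-2}-\operatorname{dist}(\theta,\tfrac12\mathbb Z)^{-2}\big)\,d\theta-16.$$
The integrand is nonnegative, and is at least $\iota^{-2}-64$ on $[\frac58,\frac78]$. Hence $\beta\to\infty$ as $\iota\to0$, while the mean of $b_0$ tends to a positive constant. Take $b=\sqrt\beta\,b_0$ and $e=v/\sqrt\beta-\theta b$. ∎

Put $\gamma=1/\bar b$, and let $1/h$ be a positive integer. For $U=(U_1,U_2)\in\mathcal H^2$, define
$$\pi(U)=\big(\tfrac12\|U_1\|^2,\ \tfrac12\|U_2-\gamma U_1\|^2\big),$$
$$a(s)=\max\{s,\tfrac12\}\,\big(\gamma^2+h^{-2}k(Ns/h)\mathbf 1_{s\ge1/2},\ 1\big).$$
The function $a$ has nonnegative entries, is bounded by $C$, is $CN$-Lipschitz, and is constant on $[0,\frac12]$. Let $U(\tau)$ solve
$$U''=-\tfrac1s\,a(s)\cdot\nabla\pi(U)-(0,U_2')-\chi,\qquad U(0)=U'(0)=0.\tag{9}$$
Picard iteration applies also at $\tau=0$, because $U/\tau$ is an average of $U'$.

**Lemma B.2.** *Given $b$ and $\zeta>0$, there is $h$ such that, for each $\delta\in(0,\frac18]$ and all large $N$:*

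1. *$\|U'\|^2\le2Ns$ and $\|U\|^2\le CNs^2$ for $s\le\frac12$.*
2. *$\|U\|+\|U'\|\le C_\delta$ for $s\ge\delta$.*
3. *$\frac1N\int_0^N\|U_2'\|^2d\tau\ge c\bar b^2$.*
4. *$\big|\int_J\frac as\cdot d\pi(U)\big|\le C+\zeta|J|$ for every $\tau$-interval $J$ in the window.*

*Proof.* **Before the window.** Use the squared norm $\|U'\|^2+\frac2sa\cdot\pi(U)$. It does not increase under the unforced flow, so (N2) gives part 1.

With $s$ frozen, the unforced system is exponentially stable. Indeed, constant energy forces $U_2'\equiv0$. The second equation then makes $U_1$ constant, and the only equilibrium is zero.

By compactness, there is a time span over which all frozen systems with $s\in[\frac\delta2,\frac12]$ contract by a factor $\frac14$. The true coefficients change by at most $C_\delta/N$ over such a span, so the true system contracts by $\frac12$ for large $N$. Thus $\int_0^\tau\|\Psi(\tau,\tau_0)\|\,d\tau_0\le C_\delta+Ne^{-N/C_\delta}$ for $s\in[\delta,\frac12]$, and (N2) gives part 2 there.

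**Averaging in the window.** Evaluate $b,e$ and their derivatives at $\tau/h$, and substitute
$$U_1=bQ+heP,\qquad U_1'=h^{-1}b'Q+(b+e')P.$$
This change of variables has determinant $1$. Variation of constants turns the first equation of (9) into
$$Q'=P-he\phi,\qquad P'=b\phi,\qquad \phi=-2\gamma^2U_1+\gamma U_2-\chi_1.$$
So $X=(Q,P,U_2,U_2')$ solves a linear system with $h$-periodic coefficients that are bounded uniformly in $h$. Up to $O(h)$, their means are the coefficients of
$$\hat Q''=-2\mu\hat Q+\hat U_2-\bar b\chi_1,\qquad\hat U_2''=\hat Q-\hat U_2-\hat U_2'-\chi_2.\tag{10}$$
Since $\mu\ge1$, the potential of (10) is positive definite, and the preceding argument shows exponential stability. Let $\hat X=(\hat Q,\hat Q',\hat U_2,\hat U_2')$ start from zero at $\tau=N/2$. It is bounded and Lipschitz by (N1).

Integration by parts and Gronwall's inequality show that the two propagators differ by $O(h)$ over any fixed time span. So the system for $X$ is exponentially stable, uniformly in small $h$. Split $X$ into the decaying response to its state at $N/2$ and the response to later noise. The second part is bounded and Lipschitz, uniformly in $h$ and $N$.

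The difference between this second part and $\hat X$ obeys the stable system (10) with a different forcing. Up to $O(h)$, that forcing is a sum of bounded, mean-zero, $h$-periodic functions times bounded, uniformly continuous functions. Integrating period by period gives
$$\|X-\hat X\|\le o_h(1)+Ce^{-(\tau-N/2)/C},\tag{11}$$
where $o_h(1)\to0$ as $h\to0$, uniformly in $N$ and $\tau$. This completes part 2.

**Part 3.** The component of $\hat U_2'$ in the first summand of $\mathcal H$ is $\bar b\int_0^{\tau-N/2}G_\mu(u)\chi_1(\tau-u)\,du$. Here $G_\mu$ is a nonzero, exponentially decaying function that depends only on $\mu$. For fixed $s>\frac12$ and $N\to\infty$, (8) shows that the squared norm of this component tends to
$$\frac{\bar b^2}{4r}\iint G_\mu(u)G_\mu(u')e^{-|u-u'|/(2r)}\,du\,du'.$$
The double integral is positive, because $e^{-|u|}$ has a positive Fourier transform. It is also continuous on the compact range of $(\mu,r)$. Fatou's lemma and (11), with $h$ small, give part 3.

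**Part 4.** Pair (9) with $U'$ and use (N3). Up to bounded boundary terms,
$$-\int_J\tfrac as\cdot d\pi(U)=\int_J\big(\|U_2'\|^2+\lambda\langle\chi,U\rangle\big)\,d\tau.$$
The potential of (10) does not depend on time. The same calculation for (10) therefore shows that the right side is bounded when $U$ is replaced by $(\bar b\hat Q,\hat U_2)$. By (11), and by averaging $(b-\bar b)\lambda\langle\chi_1,\hat Q\rangle$ over periods, this replacement changes the integral by at most $C+o_h(1)|J|$. ∎

### B.3 A Clock

For a convex function $F_0$, consider
$$z(s)=\tfrac1s\textstyle\int_0^sv,\qquad v'=-\nabla F_0(z).\tag{12}$$
Write $\ell=|s-\theta|$ and
$$B(s,\theta)=F_0(z(s))-F_0(z(\theta))-\langle\nabla F_0(z(\theta)),z(s)-z(\theta)\rangle.$$

**Lemma B.3.** *For each $N$, there are a convex $F_0$ on a finite-dimensional space and a solution of (12) on $[0,1]$ such that $\|v\|\le\frac12$, the map $s\mapsto\nabla F_0(z(s))$ is Lipschitz, and:*

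1. *$B\ge c\ell^2$ always.*
2. *$B\ge c\min\{\ell^{1/2},N^{3/2}\ell^2\}$ if $\max\{s,\theta\}\ge\frac12$.*
3. *$B\ge c\min\{1/s,N\}^{1/2}$ if $s\le\frac18$ and $\theta\ge\frac12$.*

*Proof.* First solve (12) in $\mathbb R^2$ for $\Phi(z)=\|z\|+\iota(z_1-\frac12)_+^2$, starting from $v(0)=(1,1)/\sqrt2$. Denote its gap by $B_\Phi$. For $\iota=0$, we have $z(s)=(1-\frac s2)v(0)$ on $[0,1]$. By continuous dependence, we can fix $\iota>0$ so that $z$ stays in the open positive quadrant on $[0,1]$, with $z_1\ge0.6$ and $z_1'\le-\frac14$ on $[0,\frac14]$. The second summand of $\Phi$ then gives $B_\Phi\ge c\ell^2$ for $s,\theta\le\frac14$.

Put $Z=sz$, so that $Z'=v$. By convexity, $s\Phi(z)+\frac12\|v\|^2$ is nonincreasing. Hence $\|v\|\le1$ and $\|Z\|\le\frac12$. In particular, the second summand of $\Phi$ and its gradient vanish for $s\ge1$. This gives $B_\Phi(s,\theta)\ge c$ for $s\le\frac14$ and $\theta\ge1$.

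The angular momentum $Z\wedge v$ has derivative $2\iota Z_2(z_1-\frac12)_+$. It therefore equals a constant $J>0$ for $s\ge1$. From then on $J\le\|Z\|\le\frac12$, so the solution exists for all time, and its angular speed $J/\|Z\|^2$ lies between positive constants. There $B_\Phi(s,\theta)=\|z(s)\|\,(1-\cos\angle(Z(s),Z(\theta)))$. Thus, for an absolute $c_0\in(0,1]$, we have $B_\Phi\ge c\ell^2/s$ whenever $s,\theta\ge1$ and $\ell\le c_0$.

Now take the direct sum of the curves $A_\omega z(\omega s)$ over $\omega\in\{\frac14,\frac12,1,\dots,N\}$, with $A_\omega=\omega^{-1/4}/6$. Each solves (12) for the potential $A_\omega^2\omega\Phi(\cdot/A_\omega)$. Let $F_0$ be the sum of these potentials. Then $\sum_\omega A_\omega^2\le\frac14$ and
$$B(s,\theta)=\tfrac1{36}\textstyle\sum_\omega\omega^{1/2}B_\Phi(\omega s,\omega\theta).$$
All terms are nonnegative. For part 1, use $\omega=\frac14$. For part 2, use part 1 if $\ell>c_0/4$, and otherwise the largest $\omega\le\min\{c_0/\ell,N\}$. For part 3, use the largest $\omega\le\min\{1/(4s),N\}$. ∎

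### B.4 A Single Convex Function

Put $u(s)=N^{-1/2}U'(Ns)$ and $y(s)=\frac1s\int_0^su=N^{-3/2}U(Ns)/s$. Define points, slopes and values by
$$P_s=\big(z(s),\pi(y(s))\big),\qquad g_s=\big(\nabla F_0(z(s)),N^2a(s)\big),$$
$$\varphi_s=F_0(z(s))+N^2\int_0^s a\cdot d\pi(y).$$
Then $\varphi_s-\varphi_\theta-\langle g_\theta,P_s-P_\theta\rangle=B+I$, where
$$I(s,\theta)=N^2\int_\theta^s(a-a(\theta))\cdot d\pi(y).$$

We claim that $|I|\le B/2$ when $\zeta$ is a small absolute constant, $\delta$ is small, and $N$ is large. If $s,\theta\le\frac12$, then $I=0$. Otherwise there are two cases.

*Case $s<\delta$.* Parts 1 and 2 of Lemma B.2, the latter with $\delta=\frac18$, give $|I|\le C$. Part 3 of Lemma B.3 dominates this for small $\delta$ and large $N$.

*Case $s\ge\delta$.* On $[\delta,1]$ we have $\|\pi(y)\|\le C_\delta N^{-3}$ and $\|\frac d{ds}\pi(y)\|\le C_\delta N^{-2}$. Also,
$$N^2a\cdot d\pi(y)=\tfrac1{Ns}\,\tfrac as\cdot d\pi(U)-\tfrac2{Ns^3}\,a\cdot\pi(U)\,ds.$$
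It follows that
$$|I|\le C_\delta N\ell^2\qquad\text{and}\qquad|I|\le C_\delta/N+2\zeta\ell.$$
The first estimate uses the Lipschitz bound on $a$. The second uses the constancy of $a$ before the window and, inside it, part 4 of Lemma B.2 with the second mean value theorem for the weight $1/s$. Both extend to $\theta<\delta$, where $I(s,\theta)=I(s,\delta)$. Part 2 of Lemma B.3 dominates the first estimate when $\ell\le1/N$, and the second when $\ell\ge1/N$. This proves the claim.

Fix these parameters, including $N$. Since $g_s$ is Lipschitz in $s$ and $B+I\ge c\ell^2$, there is a finite $\Lambda$ with
$$\varphi_s\ge\varphi_\theta+\langle g_\theta,P_s-P_\theta\rangle+\tfrac1{2\Lambda}\|g_s-g_\theta\|^2\qquad\text{for all }s,\theta.$$
Define $H(P)=\sup_\theta\big[\varphi_\theta+\langle g_\theta,P-P_\theta\rangle+\frac1{2\Lambda}\|g_\theta\|^2\big]$. The last inequality says that, at $P=P_s-g_s/\Lambda$, the supremum is attained by $\theta=s$. Hence the Moreau envelope
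$$H_\Lambda(P)=\min_{P'}\big[H(P')+\tfrac\Lambda2\|P-P'\|^2\big]$$
has gradient $g_s$ at $P_s$. It is convex and $\Lambda$-smooth. It is nondecreasing in its last two arguments, because $a\ge0$.

Therefore $F(z,y)=H_\Lambda(z,\pi(y))$ is convex. On the unit ball it is Lipschitz and smooth, with constants independent of the dimension of $y$. Put $\psi(u)=\frac N2\|u_2\|^2$. Equations (9) and (12) become
$$\tfrac d{dr}(v,u)=-2r\big[\nabla F(z,y)+(0,\nabla\psi(u))\big]-(0,\Xi(r)).\tag{13}$$
Moreover, $\|v\|\le\frac12$ by Lemma B.3, and $\|u\|\le\frac12$ by parts 1 and 2 of Lemma B.2.

### B.5 The Discrete Instance

Let $\epsilon=T^{-3/4}$, $o\in\mathbb R$ and $y\in(\mathbb R^{d'})^2$. Give every machine the deterministic loss
$$f(o,z,y)=F(z,y)+o/\epsilon\quad\text{on}\quad\mathcal K=\{\|(o,z,y)\|\le1,\ o\ge\epsilon\psi(y)\},$$
and start at $(0,z(0),0)$. Then $D=2$ and $\nu=0$. As $T\to\infty$, we have $L=O(1)$ and $G=O(T^{3/4})$, uniformly in $d'$. Choose $\rho$ so that $V=T^2/2$. For large $T$ we get $\eta=2/T^2$, and the right side of (5) tends to $8$.

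**The limit in dimension.** Fix $T$, and let $M,d'\to\infty$ with $m/M\to p:=1-e^{-N/T}$. Given the schedule, the coordinates of the process $(Y_t)$ are i.i.d. centered Gaussian sequences. For $t\le t'$, their covariance is
$$\frac Vd\cdot\frac1M\sum_iN_{t,i}\,\mathbf 1\{i\notin\mathcal M_{t+1}\cup\dots\cup\mathcal M_{t'}\}.$$
The participation patterns of two distinct machines are asymptotically independent. By Chebyshev's inequality, the average over $i$ converges in probability to $pt(1-p)^{t'-t}$.

By the law of large numbers and (8), the Gram matrix of the two $y$-blocks of the vectors $\eta TY_t$ converges in probability to that of the vectors $\sqrt{pT/N}\,\Xi_j(t/T)$. The finitely many remaining noise coordinates tend to zero.

Both $f$ and $\mathcal K$ are invariant under a simultaneous orthogonal transformation of $y_1$ and $y_2$. So the excess loss is a bounded continuous function of this Gram matrix and the remaining noise coordinates. Its expectation therefore converges to the excess loss of the deterministic run, with $y\in\mathcal H^2$, driven by the limiting vectors.

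**The limit in time.** In that run, write $w_t=(o_t,v_t,u_t)$, and first ignore the ball constraint. Projection onto $\{o\ge\epsilon\psi\}$ adds $-\lambda_t\nabla\psi(u_{t+1})$ to the update of $u_t$, with multiplier
$$\lambda_t=\eta t+\epsilon(o_{t+1}-o_t)\ge0.$$
Complementary slackness gives $0\le o_{t+1}\le\max\{o_t,\epsilon\psi(u_{t+1})\}$. As long as the iterates stay bounded, we thus have $o_t=O(\epsilon)$ and $\lambda_t=2t/T^2+O(T^{-3/2})$.

Since $pT/N\to1$, the pair $(v_t,u_t)$ follows an Euler scheme for (13), with step $1/T$ and local error $o(1/T)$. Averaging is nonexpansive in the supremum norm, so Gronwall's inequality gives uniform convergence to $(v,u)$. The limit has norm at most $1/\sqrt2$. Hence the ball constraint is indeed inactive for large $T$.

Finally, let $y_T$ be the $y$-component of $x_T$. Lowering the first coordinate of $x_T$ to $\epsilon\psi(y_T)$ keeps the point in $\mathcal K$. Since $o_t\ge\epsilon\psi(u_t)$,
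$$f(x_T)-\min_{\mathcal K}f\ \ge\ \sum_{t=1}^T\frac{t\,\psi(u_t)}{\alpha_{1:T}}-\psi(y_T)\ \longrightarrow\ \frac1{2N}\int_0^N\|U_2'\|^2d\tau-\frac{\|U_2(N)\|^2}{2N^2}.$$
By Lemma B.2, the limit is at least $c\bar b^2$ when $N$ was chosen large. Lemma B.1 makes $\bar b$ arbitrarily large, while the right side of (5) tends to $8$. ∎
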